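# A Randomized Subgradient Method of Polylogarithmic Complexity for Well-Conditioned Lipschitz Convex Functions Separable in an Unknown Basis

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider a convex Lipschitz function of $n$ variables that is separable in an unknown, not necessarily orthogonal, basis and is available only through its subgradients. We present a randomized minimization method with $O(n)$ memory. The number of subgradient evaluations is polylogarithmic in both the dimension and the inverse accuracy and, up to logarithms, at most linear in a condition number defined by the slopes of the function at infinity. No smoothness, strong convexity, or sharpness is assumed. The method needs exact arithmetic and bounds on the conditioning, on the distance to a minimum point, and on the radius at which the slopes are close to their limits. At the cost of one more factor of the condition number, it also computes the proximal operator. For consistent systems whose row norms are comparable to the matrix norm, it minimizes $\|Ax-b\|_1$ at the worst-case rate of the conjugate gradient method on $\|Ax-b\|_2^2$, up to logarithmic factors. This dependence on the condition number is optimal.

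**Keywords:** minimization method; subgradient method; separable function; oracle complexity; proximal operator

**MSC:** 90C25; 90C60

## 1. Introduction

Subgradient methods originate in the works of Shor and Polyak [1,2]. In high dimensions, a general convex Lipschitz function requires on the order of $\varepsilon^{-2}$ subgradients to be minimized with accuracy $\varepsilon$. Cutting-plane methods make the dependence on $\varepsilon$ logarithmic at the price of a factor $n$ [3]. At a sharp minimum, subgradient methods converge linearly, with a rate governed by the angle between a subgradient and the direction to the minimum [4]. This angle also depends on the dimension: even for $\|x\|_1$, the resulting bound is on the order of $n$ iterations per halving of the error.

Conjugate subgradient methods [5] were designed to bring the efficiency of the conjugate gradient method (CGM) to non-smooth problems. Tovbis, Krutikov, Stanimirović, Meshechkin, Popov, and Kazakovtsev [6] built a family of such methods around an inner learning algorithm that finds a descent direction from a system of inequalities. They compared the functions

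$$f_1(x)=\sum_i w_i^2x_i^2,\qquad f_2(x)=\sum_i w_i|x_i|,\qquad 1\le w_i\le100,$$

whose level surfaces are equally elongated. On $f_2$, their method took between 58,000 and 60,000 iterations in every tested dimension from 200,000 to 500,000. None of the bounds above predicts such behavior.

The function $f_2$ is special, since it has a sharp minimum and orthogonal axes. For any separable convex function with known axes, one can bisect all coordinates simultaneously. The CGM, however, works after an arbitrary unknown linear change of variables and pays only for its condition number. This raises the question of whether non-smooth separable functions can be treated in the same way.

To our knowledge, previous bounds for this problem are polynomial in the dimension or in the inverse accuracy. Smoothing [7] requires an explicit representation of the function and, with restarts [8], gives a factor $\sqrt n$ for $\ell_1$ objectives. Restarted mirror descent has a logarithmic dependence on $n$ for sharp problems, but the $\ell_1$ geometry must be known [9]. The refined black-box bounds of [10] are polynomial in $1/\varepsilon$. Gradient sliding [11] uses on the order of $1/\varepsilon$ subgradients for a strongly convex composite problem. The linear rates of Frank–Wolfe methods in [12] contain a power of the dimension even for a cube.

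The aim of this work is to remove both polynomial dependences. Let $\kappa\ge\tau\ge1$ be the condition numbers defined in Section 2, and let $\widetilde O$ hide powers of logarithms of the problem size, $\kappa$, the inverse accuracy, and the inverse failure probability. Given the a priori bounds listed there, we prove the following.

1. A convex Lipschitz function that is separable in an unknown basis and has a minimum point in a known ball can be minimized with $\widetilde O(\sqrt{\kappa\tau})$ subgradients (Theorem 2).
2. Its proximal operator can be computed with $\widetilde O(\kappa\sqrt{\kappa\tau})$ subgradients (Theorem 3).
3. For a consistent, possibly overdetermined, system of full column rank, $\|Ax-b\|_1$ can be minimized with $\widetilde O(\sqrt{\kappa\tau})$ subgradients (Theorem 4). For bounded $\tau$, the bounds in items 1 and 3 are optimal up to logarithms (Theorem 5).

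The method never determines the basis. Random subgradients have errors that are large in the Euclidean norm but small along every fixed direction. We show that this suffices to control all hidden coordinates at once with constant precision. We then amplify the small coordinates of a subgradient until their signs can be used for bisection.

Several tools are borrowed. Random perturbation of query points is standard [13]. Concentration comes from Ball's form of the Brascamp–Lieb inequality [14]. Algorithm 1 is a Nesterov-type iteration with step sizes chosen as in [15], where $\tau$ has an analog in the statistical condition number. The amplification step resembles analog-to-digital conversion with imprecise comparators [16]. The lower bound adapts ideas from matrix–vector query complexity [17,18]; see [19] for a sharper result in that model.

Section 2 states the problem. Sections 3 and 4 construct the inner algorithms for systems of equations and inequalities. Section 5 presents the minimization method, Section 6 relates it to the CGM, and Section 7 concludes.

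## 2. The Problem Formulation

Let

$$f(x)=\sum_{i=1}^m\varphi_i((a_i,x)),\qquad x\in\mathbb R^n, \tag{1}$$

where the $a_i$ are unit vectors spanning $\mathbb R^n$, and the $\varphi_i:\mathbb R\to\mathbb R$ are convex, Lipschitz, and not affine. Neither the $a_i$ nor the $\varphi_i$ are known. One *call* at any point $x$ returns an arbitrary $g(x)\in\partial f(x)$. Arithmetic is exact, and $\|\cdot\|$ is the Euclidean norm. Denote

$$w_i=\frac{\varphi_i'(+\infty)-\varphi_i'(-\infty)}2,\qquad M=\sum_{i=1}^m w_ia_ia_i^T. \tag{2}$$

At a large distance, the even part of $f$ behaves like the norm $\sum_iw_i|(a_i,x)|$. The matrix $M$ describes the average elongation of the level surfaces of this norm.

**Assumption 1.** *Numbers $0<\mu\le L$ and $1\le\tau\le\kappa:=L/\mu$ are known such that*

$$\mu I\preceq M\preceq LI,\qquad L\,(a_i,M^{-1}a_i)\le\tau\quad\text{for all }i. \tag{3}$$

The choice $\tau=\kappa$ is always valid. In the analysis, we use the norm $\|x\|_a=\max_i|(a_i,x)|$. Since $\sum_iw_i=\operatorname{tr}M\le nL$,

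$$\|x\|_a\le\|x\|\le\sqrt{n\kappa}\,\|x\|_a. \tag{4}$$

For an accuracy $\varepsilon\in(0,1)$ and a failure probability $\alpha\in(0,1)$, set

$$\ell=\ln\frac{3n\kappa}{\varepsilon},\qquad J=\Big\lceil C_0\ln\frac{3m\kappa\ell}{\alpha}\Big\rceil,\qquad \delta=\frac{c_0\varepsilon^2}{n^3\kappa^4}. \tag{5}$$

Here, $C_0$ is a sufficiently large absolute constant, and $c_0\le10^{-3}$ is a sufficiently small one. All constants in $O(\cdot)$ are absolute.

**Assumption 2.** *We have $m=n$, the function $f$ is bounded below, and a radius $\rho>0$ is known such that*

$$\varphi_i(\rho)+\varphi_i(-\rho)-2\varphi_i(0)\ge2(1-\delta)w_i\rho\quad\text{for all }i. \tag{6}$$

By (2), every sufficiently large $\rho$ satisfies (6). If each $\varphi_i$ is affine on both sides of $[-\Delta,\Delta]$, then $\rho\ge\Delta/\delta$ suffices. The radius affects how far away the method queries, but not the number of calls. Boundedness below implies $|\varphi_i'|\le2w_i$.

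When $m=n$, every vector $g$ has a unique expansion

$$g=\sum_iw_i[g]_i\,a_i,\qquad [g]_i=(a_i,M^{-1}g). \tag{7}$$

In [6], the direction $s$ must form an acute angle with all nearby subgradients. We instead require an acute angle with each hidden term of one subgradient:

$$(s,a_i)\operatorname{sign}[g]_i\ge0.075\ \text{ whenever }|[g]_i|\ge6\delta,\qquad \|s\|_a\le1.05. \tag{8}$$

The main task is to solve (8) without knowing the $a_i$.

## 3. A Method for Solving Systems of Equations

In this section, $m\ge n$ is arbitrary and Assumption 1 holds. Consider a mapping that, for almost all $u$, has the form

$$S(u)=\sum_iw_i\theta_i((a_i,u))\,a_i,\qquad|\theta_i|\le1,\qquad \sigma_i:=\mathbb E[\theta_i(Z)Z]\in[1/2,1], \tag{9}$$

where the $\theta_i$ are Borel functions and $Z\sim N(0,1)$. Put $H=\sum_iw_i\sigma_ia_ia_i^T$, so that $M/2\preceq H\preceq M$.

**Lemma 1.** *Let $\xi\sim N(0,I)$. Then, for all $u,v\in\mathbb R^n$,*

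$$\mathbb E\exp\big(v,\,S(\xi+u)-\mathbb ES(\xi+u)\big)\le\exp\big(L(v,Mv)/2\big).$$

**Proof of Lemma 1.** The geometric Brascamp–Lieb inequality [14], in Gaussian form, states the following. If unit vectors $a_i$ and numbers $c_i>0$ satisfy $\sum c_ia_ia_i^T=I$, then, for nonnegative measurable $F_i$,

$$\mathbb E\prod_iF_i((a_i,\xi))^{c_i}\le\prod_i(\mathbb EF_i(Z))^{c_i}.$$

It remains true if $\sum c_ia_ia_i^T\preceq I$: complete the sum using the spectral decomposition of the difference, and take $F=1$ for the new terms.

Apply it with $c_i=w_i/L$ and $F_i(z)=\exp(L(a_i,v)\bar\theta_i(z))$, where $\bar\theta_i(z)$ is $\theta_i(z+(a_i,u))$ minus its Gaussian mean. Hoeffding's lemma gives $\mathbb EF_i(Z)\le\exp(L^2(a_i,v)^2/2)$, and the result follows. □

The mean of $S(\xi+u)$ is nonlinear in $u$. Small nonlinear errors in many coordinates can add up in one coordinate, so we cancel them to a high order. For $\beta>0$ and independent $\xi_j\sim N(0,I)$, define

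$$\widehat H(u,\beta)=\frac1h\sum_{0<|j|\le J}c_jS(\xi_j+jhu),\qquad h=\frac1{\beta\sqrt{3J}},\qquad c_j=\frac{(-1)^{j+1}(J!)^2}{j\,(J-j)!\,(J+j)!}. \tag{10}$$

**Lemma 2.** *If $\|u\|_a\le\beta$, then $\widehat H(u,\beta)=Hu+r+\nu$, where $r$ is deterministic and*

$$\|r\|\le4^{-J}nL\beta,\qquad \mathbb Ee^{(v,\nu)}\le\exp\big(10JL\beta^2(v,Hv)\big)\quad\text{for all }v. \tag{11}$$

**Proof of Lemma 2.** The $c_j$ are the coefficients of the central difference formula on the nodes $-J,\dots,J$. Its remainder satisfies

$$\Big|\sum_jc_jF(j)-F'(0)\Big|\le\frac{(J!)^2}{(2J+1)!}\sup|F^{(2J+1)}|\le4^{-J}\sup|F^{(2J+1)}|.$$

The $k$th derivative of $z\mapsto\mathbb E\theta_i(Z+z)$ is $\mathbb E[\theta_i(Z+z)\mathrm{He}_k(Z)]$, where $\mathrm{He}_k$ is the Hermite polynomial. Its absolute value is at most $\sqrt{k!}$. Take $F(t)=\mathbb E\theta_i(Z+th(a_i,u))$. Using $(2J+1)!\le(3J)^{2J}$, we obtain

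$$\Big|\frac1h\sum_jc_jF(j)-\sigma_i(a_i,u)\Big|\le\frac{4^{-J}}h(h\beta)^{2J+1}(3J)^J=4^{-J}\beta.$$

Summing with the weights $w_i$ bounds $r=\mathbb E\widehat H-Hu$.

Since $|c_j|\le1/|j|$, we have $h^{-2}\sum c_j^2\le\pi^2J\beta^2$. The second estimate follows from Lemma 1, independence, and $M\preceq2H$. □

Fix

$$\vartheta=\frac1{64},\qquad\omega=\frac{\vartheta^2}{640J^2},\qquad\eta=\frac\omega L,\qquad\gamma=\frac{\omega}{2\sqrt{\kappa\tau}}.$$

Let $s^*$ be an unknown vector and $\beta_*>0$. We call a randomized procedure $\zeta(s,\beta)$ a *residual estimator* if, whenever $\beta>\beta_*$ and $\|s-s^*\|_a\le\vartheta\beta$,

$$\zeta(s,\beta)=H(s-s^*)+r+\nu$$

with $r$ and $\nu$ as in (11). Every evaluation uses fresh randomness.

**Algorithm 1: Solution of a system of equations.**

Input: a residual estimator $\zeta$, a bound $R_0\ge\|s^*\|$, and $\beta_*<\beta_0:=8\sqrt\kappa R_0/\vartheta$

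Output: an approximation of $s^*$

1. Set $k=0$ and $p_0=q_0=0$.
2. Set $s_k=(p_k+\gamma q_k)/(1+\gamma)$ and $\beta_k=\beta_0(1-\gamma)^{k/4}$. If $\beta_k\le\beta_*$, return $s_k$.
3. Calculate $\zeta_k=\zeta(s_k,\beta_k)$ and
$$p_{k+1}=s_k-\eta\zeta_k,\qquad q_{k+1}=(1-\gamma)q_k+\gamma s_k-\frac{2\gamma}\mu\zeta_k.$$
4. Increase $k$ by one and go to step 2.

**Theorem 1.** *Algorithm 1 stops after $K\le1+4\gamma^{-1}\ln(\beta_0/\beta_*)$ iterations. With probability at least $1-2mKe^{-J}$, its output satisfies $\|s_K-s^*\|_a\le\vartheta\beta_*$.*

**Proof of Theorem 1.** The bound on $K$ is immediate. Let $\mu_0=\mu/2$. First, consider the error recursion without $r$ and $\nu$ along an eigenvector of $H$ with eigenvalue $\lambda\in[\mu_0,L]$:

$$s=\frac{p+\gamma q}{1+\gamma},\qquad p^+=(1-\eta\lambda)s,\qquad q^+=y-\frac{\gamma\lambda}{\mu_0}s,\qquad y=(1-\gamma)q+\gamma s.$$

Since $\eta\lambda\le1$ and $\gamma y=s-(1-\gamma)p$,

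$$\lambda(p^+)^2\le\lambda s^2-\eta\lambda^2s^2,\qquad \mu_0y^2\le(1-\gamma)\mu_0q^2+\gamma\lambda s^2,$$

$$-2\gamma\lambda sy\le(1-\gamma)\lambda p^2-(1+\gamma)\lambda s^2.$$

Also, $\gamma^2/\mu_0=\eta^2L/(2\tau)\le\eta/2$. Hence, $V=\lambda p^2+\mu_0q^2$ satisfies

$$V^+\le(1-\gamma)V-\frac\eta2\lambda^2s^2,\qquad s^2\le V/\mu_0. \tag{12}$$

Let $P_t(\lambda)$ be the value of $s$ after $t$ steps from $(p,q)=(\eta,\gamma/\mu_0)$. For this initial state, $V=\eta^2(\lambda+L/(2\tau))$. Iterating and summing (12) gives

$$|P_t(\lambda)|\le\frac{(1-\gamma)^{t/2}}\mu,\qquad \sum_{t\ge0}\frac{\lambda P_t(\lambda)^2}{(1-\gamma)^{t+1}}\le2\eta\Big(1+\frac L{2\tau\lambda}\Big). \tag{13}$$

We now show that, with the stated probability,

$$\|s_k-s^*\|_a\le\vartheta\beta_k,\qquad k=0,\dots,K. \tag{14}$$

From the first index at which (14) fails, replace $r_k$ and $\nu_k$ by zero. This does not change the event that (14) fails, and now (11) holds at every step, conditionally on the past. By linearity,

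$$s_k-s^*=z_k-\sum_{t=0}^{k-1}P_t(H)r_{k-1-t}-\sum_{t=0}^{k-1}P_t(H)\nu_{k-1-t}, \tag{15}$$

where $z_k$ is the contribution of the initial error. By (12),

$$\|z_k\|\le2\sqrt\kappa(1-\gamma)^{k/2}R_0\le\vartheta\beta_k/4.$$

By (11) and (13), the norm of the first sum in (15) is at most

$$4^{-J}n\kappa\beta_k\sum_{t\ge0}(1-\gamma)^{(t-1)/4}\le5\cdot4^{-J}n\kappa\beta_k/\gamma\le\vartheta\beta_k/4.$$

The last inequality holds for large $C_0$ because $1/\gamma=O(\kappa J^2)$.

Let $X$ be the scalar product of $a_i$ with the second sum. Apply (11) successively, and then use (13) and $(a_i,H^{-1}a_i)\le2\tau/L$. For every real $z$,

$$\ln\mathbb Ee^{zX}\le10JLz^2\sum_{t=0}^{k-1}\beta_{k-1-t}^2\,(a_i,HP_t(H)^2a_i)\le40J\omega\beta_k^2z^2.$$

Therefore,

$$\mathbb P(|X|>\vartheta\beta_k/2)\le2\exp\big(-\vartheta^2/(640J\omega)\big)=2e^{-J}.$$

A union bound over $i\le m$ and $1\le k\le K$ proves (14). □

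**Note 1.** Each method below performs $O(\kappa^2J^3\ell^3)$ iterations of Algorithm 1 in total. By (5), with probability at least $1-\alpha/2$, all its runs satisfy the conclusion of Theorem 1. The following proofs are carried out on this event.

## 4. A Method for Solving Systems of Inequalities

Let Assumptions 1 and 2 hold. Two calls give

$$S(u)=\tfrac12\big(g(8\rho u)-g(-8\rho u)\big). \tag{16}$$

This is a subgradient of $\sum_iw_i\Theta_i((a_i,u))$, where

$$\Theta_i(z)=\frac{\varphi_i(8\rho z)+\varphi_i(-8\rho z)-2\varphi_i(0)}{16\rho w_i}.$$

The functions $\Theta_i$ are even, convex, and 1-Lipschitz. By (6), $\Theta_i(1/8)\ge(1-\delta)/8$. Convexity then gives

$$\partial\Theta_i(z)\subset[1-\delta,1]\qquad\text{for }z\ge1/8. \tag{17}$$

Thus, (9) holds with $\theta_i=\Theta_i'$, and

$$0.79\le(1-\delta)\sqrt{2/\pi}\,e^{-1/128}\le\sigma_i\le\sqrt{2/\pi}\le0.8.$$

The next lemma converts the hidden coordinates of a subgradient into those of a direction.

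**Lemma 3.** *Given a vector $g$ with $\max_i|[g]_i|\le1$, one run of Algorithm 1 with $O(\sqrt{\kappa\tau}J^4)$ calls produces a vector $U(g)$ such that*

$$|(a_i,U(g))-[g]_i|\le0.05\qquad\text{for all }i. \tag{18}$$

**Proof of Lemma 3.** Let $s^*=0.8H^{-1}g$. By the uniqueness of (7), $(a_i,s^*)=0.8[g]_i/\sigma_i$, which differs from $[g]_i$ by at most $0.013$. Take

$$\zeta(s,\beta)=\widehat H(s,\beta)-0.8g,\qquad\beta_*=2,\qquad R_0=2\sqrt{n\kappa}.$$

The value of $R_0$ is admissible by (4). If $\beta>2$ and $\|s-s^*\|_a\le\vartheta\beta$, then $\|s\|_a\le\beta$. Hence, $\zeta$ is a residual estimator by Lemma 2. Theorem 1 gives an error of at most $1/32$ after $O(\sqrt{\kappa\tau}J^3)$ iterations, each using $4J$ calls. □

Estimate (18) does not determine the signs of small coordinates. To recover them, we construct a mapping that responds to large coordinates and almost ignores small ones.

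Draw $\xi\sim N(0,I)$ once. With probability at least $1-n2^{-J}\ge1-\alpha/2$, all the numbers $2^J|(a_i,\xi)|$ are at least $1/8$. We also assume this event from now on. Set

$$e=\tfrac12U\big(S(2^J\xi)\big),\qquad Q(u)=\tfrac12\big(S(u+e)+S(u-e)\big). \tag{19}$$

By (17) and (18), the numbers $e_i=(a_i,e)$ satisfy $0.47\le|e_i|\le0.53$. The vector $Q(u)$ is a subgradient of $\sum_iw_i\Psi_i((a_i,u))$, where

$$\Psi_i(v)=\tfrac12\big(\Theta_i(v+e_i)+\Theta_i(v-e_i)\big)-\Theta_i(e_i).$$

These functions are even, convex, and 1-Lipschitz, and they vanish at zero. By (17),

$$\partial\Psi_i(v)\subset[-\delta,\delta]\ \text{ for }|v|\le\tfrac13,\qquad\partial\Psi_i(v)\subset[1-\delta,1]\ \text{ for }v\ge\tfrac23. \tag{20}$$

**Algorithm 2: Solution of system (8).**

Input: a vector $g$ with $\max_i|[g]_i|\le1$

Output: a direction $s$

1. Set $g_0=g$ and $N=\lceil11\ln(1/\delta)\rceil$.
2. For $k=0,\dots,N-1$, calculate
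$$g_{k+1}=\frac98\Big(g_k-\frac18Q(U(g_k))\Big).$$
3. Return $s=U(g_N)$.

**Lemma 4.** *Algorithm 2 solves (8) using $O(\sqrt{\kappa\tau}J^4\ell)$ calls.*

**Proof of Lemma 4.** Assume by induction that $\max_i|[g_k]_i|\le1$, so that (18) applies. Fix $i$, and denote

$$y=[g_k]_i,\qquad v=(a_i,U(g_k)),\qquad y^+=[g_{k+1}]_i.$$

Then $|v-y|\le0.05$ and $y^+=\frac98(y-q/8)$ for some $q\in\partial\Psi_i(v)$. By symmetry, let $y\ge0$. There are three cases.

- If $y\le1/4$, then $|v|\le1/3$, and $|y^+-\frac98y|\le\frac9{64}\delta$ by (20).
- If $1/4<y\le3/4$, then $v>0$ and $0\le q\le1$. Hence, $1/8\le y^+\le27/32$.
- If $y>3/4$, then $v\ge2/3$ and $q\ge1-\delta$. Hence, $1/8\le y^+\le\frac9{64}(7+\delta)<1$.

In all cases, $|y^+|\le1$, which completes the induction. Moreover, $y\ge6\delta$ implies $y^+\ge\min\{1.1y,1/8\}$. Since $1.1^N\ge1/\delta$, every coordinate with $|[g]_i|\ge6\delta$ keeps its sign and ends with absolute value at least $1/8$. A final application of (18) gives (8). The cost is dominated by the $N+1=O(\ell)$ evaluations of $U$. □

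## 5. A Subgradient Minimization Method

We state the method for any convex function

$$F(x)=\sum_i\psi_i((a_i,x)),\qquad|\psi_i'|\le Bw_i, \tag{21}$$

that is separable in the same basis as $f$ and whose subgradients are available. Algorithm 2 continues to use calls to $f$.

**Algorithm 3: Minimization.**

Input: $B$, and $R$ such that $F$ has a minimum point $x^*$ with $\|x^*\|_a\le R$

Output: an approximate minimum point

1. Set $x_0=0$, $K=\lceil30\ln(1/\delta)\rceil$, and $R_k=(29/30)^kR$.
2. For $k=0,\dots,K-1$, take $g_k\in\partial F(x_k)$, apply Algorithm 2 to $g_k/B$ to obtain $s_k$, and set $x_{k+1}=x_k-\frac12R_ks_k$.
3. Return $x_K$.

**Lemma 5.** *Algorithm 3 uses $O(\ell)$ subgradients of $F$ and $O(\sqrt{\kappa\tau}J^4\ell^2)$ calls to $f$. Its output satisfies*

$$\|x_K\|_a\le16R,\qquad F(x_K)-F(x^*)\le110\,\delta BRnL.$$

**Proof of Lemma 5.** The counts follow from Lemma 4. By (8), step $k$ changes each $(a_i,x_k)$ by at most $0.525R_k$. Summation gives the bound on $\|x_K\|_a$.

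Let $I_i$ be the closed interval of points at which $\psi_i$ has a subgradient of absolute value at most $6\delta Bw_i$. It contains $(a_i,x^*)$. We claim that

$$\operatorname{dist}((a_i,x_k),I_i)\le R_k.$$

This holds for $k=0$. If $(a_i,x_k)\in I_i$, the next distance is at most $0.525R_k$. Otherwise, $|[g_k/B]_i|>6\delta$, and (8) shows that the coordinate moves toward $I_i$ by at least $0.0375R_k$. It either stays on the same side, at distance at most $0.9625R_k$, or ends within $0.525R_k$ of $I_i$. This proves the claim.

Since $R_K\le\delta R$, there is $z_i\in I_i$ within $\delta R$ of $(a_i,x_K)$, and $|z_i-(a_i,x^*)|\le18R$. The Lipschitz bound and the subgradient inequality at $z_i$ give

$$\psi_i((a_i,x_K))-\psi_i((a_i,x^*))\le Bw_i\delta R+6\delta Bw_i\cdot18R.$$

It remains to sum over $i$. □

**Theorem 2.** *Let $f$ satisfy Assumptions 1 and 2 and have a minimum point $x^*$ with $\|x^*\|\le R$, where $R$ is known. With probability at least $1-\alpha$, Algorithm 3 with $F=f$ and $B=2$ returns a point $x$ such that*

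$$f(x)-f(x^*)\le\varepsilon\mu R.$$

*It makes $O(\sqrt{\kappa\tau}\,J^4\ell^2)$ calls and stores $O(1)$ vectors.*

**Proof of Theorem 2.** The event of Note 1 and the event preceding (19) hold together with probability at least $1-\alpha$. By Lemma 5 and (5), the error is at most $220\delta RnL\le\varepsilon\mu R$. The sum (10) can be accumulated term by term, so each of the three algorithms stores a bounded number of vectors. □

The proximal problem is not separable in the hidden basis, since that basis is not orthogonal. However, the mapping $Q$ provides a separable substitute for the squared norm.

**Theorem 3.** *Let $f$ satisfy Assumptions 1 and 2. For any $z\in\mathbb R^n$ and $\lambda>0$, one can find, with probability at least $1-\alpha$, a point within distance $\varepsilon\lambda\mu$ of*

$$\operatorname{prox}_{\lambda f}(z)=\operatorname*{argmin}_x\big\{\lambda f(x)+\tfrac12\|x-z\|^2\big\}.$$

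*This requires $O(\kappa\sqrt{\kappa\tau}\,J^4\ell^3)$ calls and storage of $O(1)$ vectors.*

**Proof of Theorem 3.** Replacing $f,\mu,L$ by $\lambda f,\lambda\mu,\lambda L$, we may assume that $\lambda=1$. Denote the objective by $P$ and its minimum point by $x^*$. The function $f$ is $2nL$-Lipschitz. Hence,

$$\|x^*-z\|\le2nL,\qquad P(z)-P(x^*)\le2n^2L^2,$$

and

$$P(x)\le P(z)+\mu^2\quad\Longrightarrow\quad\|x-z\|\le5nL. \tag{22}$$

Put $R=8nL$, $D=16R$, and $t_j=2^{-j}D$ for $0\le j\le\lceil\log_2(1/\delta)\rceil$. Define

$$\Phi(u)=\sum_iw_i\Phi_i((a_i,u)),\qquad\Phi_i(v)=\sum_jt_j^2\,\Psi_i(v/t_j).$$

The subgradient $\sum_jt_jQ(u/t_j)$ of $\Phi$ costs $O(\ell)$ calls.

For $v>0$, the terms with $t_j<3v$ contribute at most $6v$ to any subgradient $\Phi_i'(v)$. By (20), the others contribute at most $2\delta D$. If $\delta D\le v\le D$, some $t_j$ lies in $(v/2,v]$, and this term alone gives $\Phi_i'(v)\ge v/3$. Integrating, we find that, for $|v|\le D$,

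$$v^2/6-\delta D^2\le\Phi_i(v)\le3v^2+2\delta D^2. \tag{23}$$

Start from $x_0=z$. Given $x_k$ with $\|x_k-z\|\le5nL$, consider

$$F_k(u)=f(x_k+u)+\tfrac12\|x_k-z\|^2+(x_k-z,u)+\frac3\mu\Phi(u).$$

By (7), this function is separable in the hidden basis. The terms other than $3\Phi/\mu$ have subgradient coordinates bounded by $2+5n\kappa\le7n\kappa$. Since $|\Phi_i'|\le2D$, condition (21) holds with $B=775n\kappa$. Since $3\Phi_i'(R)/\mu\ge8n\kappa$ and $\Phi_i$ is even, $F_k$ has a minimum point with $\|u\|_a\le R$.

Apply Algorithm 3 to $F_k$, denote its output by $u_k$, and set $x_{k+1}=x_k+u_k$. By (3) and (23), for $\|u\|_a\le D$,

$$P(x_k+u)-3\delta n\kappa D^2\le F_k(u)\le P(x_k+u)+9\kappa\|u\|^2+6\delta n\kappa D^2.$$

Lemma 5 gives $\|u_k\|_a\le D$. Therefore,

$$P(x_{k+1})\le\min_{\|u\|\le D}\{P(x_k+u)+9\kappa\|u\|^2\}+\mathcal E,\qquad\mathcal E=O(\delta n^3\kappa L^2).$$

Let $\Delta_k=P(x_k)-P(x^*)$, so that $\Delta_k\ge\frac12\|x_k-x^*\|^2$. Substituting $u=(x^*-x_k)/(36\kappa)$ gives

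$$\Delta_{k+1}\le\Big(1-\frac1{72\kappa}\Big)\Delta_k+\mathcal E.$$

For small $c_0$, we have $72\kappa\mathcal E\le\varepsilon^2\mu^2/4$. Thus, $\Delta_{k+1}\le\Delta_0+\mu^2$, and (22) allows the construction to continue. After $O(\kappa\ell)$ steps, $\Delta_k\le\varepsilon^2\mu^2/2$, and so $\|x_k-x^*\|\le\varepsilon\mu$. Lemma 5 gives the number of calls. The probability and storage bounds follow as in Theorem 2. □

**Note 2.** Let $h$ be smooth and strongly convex, with condition number $\kappa_h$ and a separately available gradient. Let $1/\lambda$ be the Lipschitz constant of $\nabla h$. The mapping $x\mapsto\operatorname{prox}_{\lambda f}(x-\lambda\nabla h(x))$ is a contraction with factor $1-1/\kappa_h$. If it is evaluated by Theorem 3, then, with probability at least $1-k\alpha$, the distance to the minimum point $x^*$ of $f+h$ satisfies

$$\|x_k-x^*\|\le(1-1/\kappa_h)^k\|x_0-x^*\|+\kappa_h\varepsilon\lambda\mu.$$

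Thus, for bounded condition numbers, the non-separable function $f+h$ also requires only polylogarithmically many subgradients of $f$.

## 6. Correlation with the Conjugate Gradient Method

For a consistent system of linear equations, Algorithm 1 alone is sufficient, and Assumption 2 is not needed. Write the rows of $A\in\mathbb R^{m\times n}$ as $w_ia_i^T$, with $\|a_i\|=1$.

**Theorem 4.** *Let $f(x)=\|Ax-b\|_1$ satisfy Assumption 1, and let $Ax^*=b$ with $\|x^*\|\le R$, where $R$ is known. With probability at least $1-\alpha$, a point $x$ with $\|x-x^*\|\le\varepsilon R$ can be found in $O(\sqrt{\kappa\tau}\,J^3\ell)$ calls.*

**Proof of Theorem 4.** Take $\theta_i=\operatorname{sign}$ in (9). For $t\ne0$ and Gaussian $\xi$, almost surely,

$$S(\xi+t(x-x^*))=\operatorname{sign}(t)\,g(x+\xi/t).$$

Therefore, $\zeta(x,\beta)=\widehat H(x-x^*,\beta)$ can be calculated in $2J$ calls without knowing $x^*$. By Lemma 2, it is a residual estimator for $s^*=x^*$. Apply Theorem 1 with $R_0=R$ and $\beta_*=\varepsilon R/\sqrt{n\kappa}$, and use (4). □

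Let $\operatorname{cond}(A)$ be the ratio of the extreme singular values, and let $\chi=\|A\|/\min_iw_i$. We have $M=A^T\operatorname{diag}(w_i)^{-1}A$ and $(a_i,M^{-1}a_i)\le1/w_i$. Hence, Assumption 1 admits $\kappa\le\chi\operatorname{cond}(A)^2$ and $\tau\le\chi^2$, which gives$$\sqrt{\kappa\tau}\le\chi^{3/2}\operatorname{cond}(A).$$

For bounded $\chi$, Theorem 4 matches, up to logarithms, the classical bound $O(\operatorname{cond}(A)\ln(1/\varepsilon))$ for the CGM on $\|Ax-b\|_2^2$. For every invertible square matrix, $\chi\le\operatorname{cond}(A)$, so the bound is always polynomial in $\operatorname{cond}(A)$.

The next theorem shows that the factor $\sqrt\kappa$ is necessary.

**Theorem 5.** *There is an absolute constant $C$ with the following property. For all integers $n\ge d\ge C$, there are parameters $\mu,L,\tau,R$ with $\kappa\le Cd^2$ and $\tau\le C$ for which the following holds. Suppose that a randomized method using values and subgradients attains the accuracy of Theorem 2 or Theorem 4, with $\varepsilon=d^{-2}$ and probability at least $2/3$, on every function $\|Ax-b\|_1$ with an invertible $n\times n$ matrix and these parameters. Then it makes at least $d/9$ calls in the worst case.*

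**Proof of Theorem 5.** Let $A$ be a $d\times d$ standard Gaussian matrix and $b$ a fixed unit vector. For large $d$, with probability at least $0.9$,

$$\|A\|\le3\sqrt d,\qquad\sqrt d/2\le w_i\le2\sqrt d,\qquad\|A^{-1}\|\le100\sqrt d.$$

The first two estimates are standard Gaussian bounds. The last follows from the limit $\mathbb P(\|A^{-1}\|\le\sqrt d/t)\to e^{-t-t^2/2}$ [20]. On this event, one can take

$$L=18\sqrt d,\qquad\mu=(2\cdot10^4d^{3/2})^{-1},\qquad\tau=36,\qquad R=100\sqrt d.$$

For $n>d$, add $\sqrt d\sum_{i>d}|x_i|$ to the objective, which preserves these parameters.

A call can be simulated by one product with $A$ and one with $A^T$. Thus, a method with fewer than $d/9$ calls gives an algorithm that uses $T\le d/4$ products and, with probability at least $0.6$, finds and verifies a vector $x$ with

$$\|Ax-b\|\le300/d. \tag{24}$$

By orthogonalization, we may assume that its queries to $A$ are orthonormal, and likewise its queries to $A^T$.

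We simulate this algorithm with a standard Gaussian matrix $G$ of size $d\times d'$, where $d'\in\{d,d-1\}$. Let $Y\subset\mathbb R^d$ be the span of the previous queries to $A$ and answers from $A^T$. Maintain a linear isometry $\iota:Y\to\mathbb R^{d'}$ as follows.

- For a query $v$ to $A$, extend $\iota$ isometrically to $v$ if necessary, and answer $G\iota v$.
- For a query $u$ to $A^T$, write $G^Tu=\iota p+r$ with $p\in Y$ and $r\perp\iota Y$. Draw a uniform unit vector $v\perp Y$, set $\iota v=r/\|r\|$, and answer $p+\|r\|v$.

Conditionally on the past, the block of $G$ orthogonal to all previous queries on both sides is standard Gaussian. Consequently, for $d'=d$, the answers have their true distribution. For $d'=d-1$, the only change in their conditional distributions is that $\|r\|^2$ is $\chi^2_{k-1}$ instead of $\chi^2_k$, where $k=d-\dim Y\ge3d/4$.

Since $(\ln\Gamma)''(t)\le2/t$ for $t\ge1$, the Hellinger affinity of these two laws is

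$$\frac{\Gamma(k/2-1/4)}{\sqrt{\Gamma(k/2)\Gamma(k/2-1/2)}}\ge e^{-1/(8(k-1))}\ge e^{-1/(4d)}.$$

The two transcripts therefore have affinity at least $e^{-T/(4d)}$. Their total variation distance is at most $\sqrt{1-e^{-T/(2d)}}<0.36$.

For $d'=d-1$, the verification (24) can succeed only if $b$ lies within $300/d$ of the range of $G$. This range is a uniformly random hyperplane, so the probability is $O(d^{-1/2})$. We obtain $0.6\le0.36+O(d^{-1/2})$, a contradiction for large $d$. □

## 7. Conclusions

Under Assumptions 1 and 2, a Lipschitz convex function that is separable in an unknown basis can be minimized with a number of subgradients that depends polylogarithmically on the dimension and the inverse accuracy. The same holds for its proximal operator. For bounded $\tau$, the dependence of the minimization cost on the condition number is optimal up to logarithms.

These results concern oracle complexity. The constants are large, the method queries distant points, and no numerical experiments were performed. The theorems do not analyze the algorithms of [6]. It remains open whether the factor $\sqrt\tau$ can be removed and whether randomization is necessary.
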